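# STEEPEST DESCENT EVOLUTION EQUATIONS: SHORT PROOFS FOR SLOW AND FAST PARAMETRIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of Cominetti and Alemany on the inclusion $\dot u(t)\in-\partial f(u(t),r(t))$, where the convex functions $f(\cdot,r)$ approximate $f$ and have a convergent path of minimizers $x(r)$.

The rate $|u(t)-x(r(t))|=o(r(t)^k)$, valid for $k\ge1$ under strong convexity and their slow decay condition, follows from the sign of one derivative. No integrating factor or l'Hôpital rule is needed, and strong convexity can be relaxed to quadratic growth within a fixed distance of the path.

We also reprove convergence to a minimizer under their fast decay, finite length and lower semicontinuity assumptions. This holds in finite dimension and, with their additional monotonicity assumption, weakly in any Hilbert space.

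## 1. INTRODUCTION

Consider a closed proper convex function $f$ on a real Hilbert space $H$, and the problem

$$(P)\qquad \min\{f(x):x\in H\}.$$

If $(P)$ is solvable, the steepest descent trajectories of $f$ converge weakly to minimizers [5, Bruck]. In [3, Attouch & Cominetti] the objective is replaced by approximations $f(\cdot,r)$ with minimizers $x(r)$, and the parameter is sent to zero during the descent:

$$(EV)\qquad \dot u(t)\in-\partial f(u(t),r(t)),\qquad u(0)=u_0 .$$

Two principal results on $(EV)$ are proved in [6, Cominetti & Alemany]. The first, [6, Theorem 3.2], concerns strongly convex approximations. It says that $d(t):=|u(t)-x(r(t))|$ is $o(r(t)^k)$ if $k\geq1$ and $r(t)$ decays slowly enough. The second, [6, Theorem 4.1], gives convergence to a minimizer when $r(t)$ decays fast, for a path of finite length in finite dimension and under a lower semicontinuity condition. Our purpose is to simplify both proofs without adding hypotheses.

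The proof of the rate in [6] integrates a differential inequality for $d$ with an exponential factor. It then establishes, through several auxiliary functions, that the numerator and denominator of the resulting quotient diverge, and applies l'Hôpital's rule. We know of no later proof. The shortest route we see with existing tools is to prove that the strong convexity constant has infinite integral in time, and then apply to $d/r^k$ the Gronwall-type lemma of [7, Cominetti, Peypouquet & Sorin]. That lemma again rests on an integrating factor.

We replace all these steps by one observation: for large times, the function

$$\frac{d-\epsilon r^k}{r^{k+1}}$$

cannot increase while it is positive. Hence $d\le\epsilon r^k+Cr^{k+1}$, which is the theorem. Comparison with a majorant is classical, and it is applied to regularized flows in [1, Airapetyan, Ramm & Smirnova] and [9, Hoang & Ramm]. What shortens the proof here is the choice of majorant: the term $\epsilon r^k$ absorbs the motion of the path, and the higher order term absorbs the initial value. The differential inequality for $d$ comes from [3], and the use of quadratic growth in place of strong convexity appears in [2, Attouch, Cabot & Czarnecki].

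For fast decay, [6] makes separate estimates of the distance to the path, of a dissipation integral, and of certain linear functionals of $u(t)$. We keep the Lyapunov function of the first estimate and center it on the translated path which appears in the hypothesis of [6]. The other two estimates are then unnecessary. Convergence theorems under summability conditions of a different type can be found in [4, Baillon & Cominetti] and [2].

The setting is fixed in §2. The rate is proved in §3, together with its local version [6, Theorem 3.4], from which we remove the finite length assumption. Fast decay, including the weak convergence result [6, Theorem 4.2], is treated in §4. No result of [3] or [6] is used in the proofs.

## 2. BASIC ASSUMPTIONS

We work in the setting of [6, §2]. The functions $f$ and $f(\cdot,r)$, $r>0$, are closed, proper and convex on $H$, and the solution set $S(P)$ is nonempty. We also make the following assumptions.

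- $(H_1)$ Each $f(\cdot,r)$ has a minimizer $x(r)$, and $x(\cdot)$ is locally absolutely continuous on $(0,\infty)$. As $r\to0$, we have $x(r)\to x^*\in S(P)$ and $f(x(r),r)\to\min f$.
- $(H_2)$ There is a bounded continuous function $\gamma>0$ with $|dx/dr|\le1/\gamma(r)$ a.e.
- $(H_3)$ The parametrization $r:[0,\infty)\to(0,\infty)$ is differentiable and decreases to $0$. The curve $u:[0,\infty)\to H$ is locally absolutely continuous and satisfies $(EV)$ a.e.

Set

$$z(t):=x(r(t)),\qquad G_t(y):=f(y,r(t))-f(z(t),r(t))\ge0 .$$

The function $r(\cdot)$ is monotone and everywhere differentiable, hence locally absolutely continuous. By $(H_2)$ we have $|x(b)-x(a)|\le\int_a^b ds/\gamma(s)$ for $0<a<b$. Thus $z$ is locally absolutely continuous, with $|\dot z|\le|\dot r|/\gamma(r)$ a.e.

For $h\in H$, the subgradient inequality reads $\langle\dot u,u-z-h\rangle\le G_t(z+h)-G_t(u)$. Therefore

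$$\frac12\frac{d}{dt}|u-z-h|^2\le G_t(z+h)-G_t(u)+|\dot z|\,|u-z-h|\qquad\text{a.e.}\tag{1}$$

We shall also use the following fact about a locally absolutely continuous function $\Phi:[T,\infty)\to\mathbb R$:

$$\dot\Phi\le0\ \text{ a.e. on }\{\Phi>0\}\quad\Longrightarrow\quad\Phi\le\max\{\Phi(T),0\}.\tag{2}$$

It holds because $\Phi$ is continuous and is non-increasing on every interval where it is positive.

## 3. SLOW PARAMETRIZATION AND RATE OF CONVERGENCE

In [6, Theorem 3.2] each $f(\cdot,r)$ is strongly convex with constant $\beta(r)>0$:

$$(SC)\qquad f(y,r)\ge f(x,r)+\langle v,y-x\rangle+\tfrac{\beta(r)}2|y-x|^2\quad\text{for }x,y\in H,\ v\in\partial f(x,r).$$

We need only the case $x=x(r)$, $v=0$, that is, the quadratic growth condition

$$(QG)\qquad f(y,r)\ge f(x(r),r)+\tfrac{\beta(r)}2|y-x(r)|^2 .$$

The positive function $\beta$ need not be measurable or bounded.

**Theorem 3.1.** *Under the assumptions of §2, suppose that $(QG)$ holds for all $y\in H$ and $r>0$. If $k\ge1$ and*

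$$\lim_{t\to\infty}\frac{\dot r(t)}{\gamma(r(t))\,\beta(r(t))\,r(t)^k}=0,\tag{3}$$

*then*

$$\lim_{t\to\infty}\frac{|u(t)-x(r(t))|}{r(t)^k}=0 .$$

*Proof.* Let $d:=|u-z|$, and write $\beta,\gamma$ for their values at $r(t)$. By $(QG)$ and (1) with $h=0$,

$$\dot d\le-\frac\beta2\,d+\frac{|\dot r|}{\gamma}\qquad\text{a.e. on }\{d>0\}.$$

Fix $\epsilon>0$. By (3) and the boundedness of $\gamma r^{k-1}$, there is $T$ such that

$$\frac{|\dot r|}{\gamma}\le\frac\beta4\,\epsilon r^k\qquad\text{and}\qquad(k+1)\frac{|\dot r|}{r}\le\frac\beta4\qquad\text{for }t\ge T.$$

Let $\Phi:=d/r^{k+1}-\epsilon/r$. At almost every $t\ge T$ where $\Phi>0$, that is, where $d>\epsilon r^k$, we have

$$r^{k+1}\dot\Phi=\dot d+(k+1)\frac{|\dot r|}{r}\,d-\epsilon r^{k-1}|\dot r|\ \le\ -\frac\beta2d+\frac\beta4d+\frac\beta4d=0 .$$

By (2), $\Phi$ is bounded above on $[T,\infty)$ by a constant $C$. This means $d/r^k\le\epsilon+Cr$. Let $t\to\infty$ and then $\epsilon\to0$. $\square$

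The growth condition is in fact needed only near the path.

**Theorem 3.2.** *Theorem 3.1 remains true if, for some fixed $\rho>0$, condition $(QG)$ is assumed only for sufficiently small $r$ and for $|y-x(r)|\le\rho$.*

*Proof.* The preceding proof needs $(QG)$ only at $y=u(t)$ for large $t$. It therefore suffices to show that eventually $d\le\rho$.

If $t$ is large and $d>\rho$, convexity gives

$$G_t(u)\ge\frac d\rho\,G_t\Big(z+\frac\rho d(u-z)\Big)\ge\frac{\beta\rho}2\,d .$$

Both $|\dot r|/\gamma$ and $|\dot r|/r$ are $o(\beta)$. So (1) yields, for some $T$,

$$\dot d\le-\frac{\beta\rho}2+\frac{|\dot r|}\gamma\le\frac{\dot r}r\le0\qquad\text{a.e. on }\{t\ge T:d>\rho\}.$$

If $d>\rho$ throughout $[T,\infty)$, then $d-\ln r$ is non-increasing there, although it tends to $+\infty$. Hence $d(T')\le\rho$ for some $T'\ge T$. Applying (2) to $d-\rho$, we get $d\le\rho$ on $[T',\infty)$. $\square$

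*Remark 3.1.* In [6, Theorem 3.4] the path has finite length, and $(SC)$ holds on every ball $B(0,K)$ with a constant $\beta_K(r)$ satisfying (3). Theorem 3.2 contains this result: take a single $K>|x^*|$, and put $\beta=\beta_K$ and $\rho=(K-|x^*|)/2$. The length of the path plays no role.

**3.1. Example: the restriction $k\ge1$.** We used $k\ge1$ only to bound $\gamma r^{k-1}$, but the restriction cannot simply be dropped. Given $0\le k<\theta<1$, take

$$H=\mathbb R,\qquad f=0,\qquad f(x,r)=\tfrac12r^{2-\theta}x^2,\qquad \gamma=1,\qquad r(t)=\frac1{1+t}.$$

Then $x(r)=0$ and $\beta(r)=r^{2-\theta}$. The quotient in (3) equals $-r^{\theta-k}$, which tends to $0$. Yet $u(t)\to u_0e^{-1/(1-\theta)}$, so the conclusion fails whenever $u_0\ne0$.

## 4. FAST PARAMETRIZATION AND CONVERGENCE

We now drop $(QG)$ and (3), and use the three hypotheses of [6, Theorem 4.1]:

- $(C)$ If $x_n\to x$ and $r_n\to0$, then $f(x)\le\liminf_n f(x_n,r_n)$.
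- $(L)$ For some $r_0>0$ we have $\int_0^{r_0}|dx/dr|\,dr<\infty$.
- $(F)$ For each $\bar u\in S(P)$ there is $\epsilon>0$ with $\int_0^\infty G_t\big(z(t)+\epsilon(\bar u-x^*)\big)\,dt<\infty$.

Since $z$ is a monotone reparametrization of the path, $(L)$ gives $\int_0^\infty|\dot z|\,dt<\infty$.

**Lemma 4.1.** *Under the assumptions of §2 and $(L)$, let $h\in H$ satisfy $\int_0^\infty G_t(z+h)\,dt<\infty$, as $h=0$ always does. Then $|u(t)-x^*-h|$ has a finite limit, and $\liminf_{t\to\infty}G_t(u(t))=0$.*

*Proof.* Let $W:=(1+|u-z-h|^2)^{1/2}$, and let $g:=G_t(z+h)+|\dot z|$, which is integrable. Dividing (1) by $W$ gives

$$\frac d{dt}\Big[W(t)+\int_t^\infty g\Big]\le-\frac{G_t(u)}{W}\le0\qquad\text{a.e.}$$

The bracket is positive and non-increasing, so $W$ converges. Since $z\to x^*$, so does $|u-x^*-h|$. If $\liminf G_t(u)$ were positive, the boundedness of $W$ would force the bracket to tend to $-\infty$. $\square$

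**Theorem 4.2.** *Under the assumptions of §2, suppose that $(C)$, $(L)$ and $(F)$ hold and that $H$ is finite dimensional. Then $u(t)$ converges to a point of $S(P)$.*

*Proof.* Given $\bar u\in S(P)$, put $p:=\bar u-x^*$ and take $\epsilon$ from $(F)$. Expanding the squares, we find

$$\epsilon|u-\bar u|^2=|u-x^*-\epsilon p|^2-(1-\epsilon)|u-x^*|^2+\epsilon(1-\epsilon)|p|^2 .\tag{4}$$

Hence $|u(t)-\bar u|$ converges, by Lemma 4.1 with $h=\epsilon p$ and with $h=0$.

The lemma also gives $t_n\to\infty$ with $G_{t_n}(u(t_n))\to0$, so that $f(u(t_n),r(t_n))\to\min f$ by $(H_1)$. As $u$ is bounded, we may assume $u(t_n)\to u_\infty$, and then $u_\infty\in S(P)$ by $(C)$. Thus $|u(t)-u_\infty|$ has a limit, which must be $0$. $\square$

In infinite dimension, [6] adds a monotonicity hypothesis and quotes from [8, Furuya, Miyashiba & Kenmochi] the convergence of the values $f(u(t),r(t))$; see also [2]. To remain self-contained we prove what is needed directly, by the standard device of differentiating the distance to a convex set.

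We use Opial's lemma [10] in the following form. Let $S\subset H$ be nonempty. If $|u(t)-\bar u|$ converges for each $\bar u\in S$, and all weak sequential cluster points of $u(t)$ as $t\to\infty$ lie in $S$, then $u(t)$ converges weakly to a point of $S$.

**Theorem 4.3.** *Under the assumptions of §2, suppose that $(C)$, $(L)$ and $(F)$ hold. Suppose also that for every ball $B\subset H$ there is $r_B>0$ such that $f(y,\cdot)$ is non-decreasing on $(0,r_B)$ for all $y\in B$. Then $u(t)$ converges weakly to a point of $S(P)$.*

*Proof.* Lemma 4.1 and (4) show, in any dimension, that $|u(t)-\bar u|$ converges for all $\bar u\in S(P)$. By Opial's lemma and the weak lower semicontinuity of $f$, it remains to prove that $\limsup f(u(t))\le\min f$.

Let $B$ be a closed ball containing the trajectory, and fix $c>\min f$. By Lemma 4.1 and $(H_1)$ there is $s$ with $r(s)<r_B$ and $f(u(s),r(s))\le c$. The closed convex sets

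$$D_t:=\{y\in B:f(y,r(t))\le c\},\qquad t\ge s,$$

contain $u(s)$ and increase with $t$. Monotonicity and $(C)$, applied to constant sequences, give $f\le c$ on each $D_t$. It thus suffices to show that $\delta(t):=\operatorname{dist}(u(t),D_t)$ vanishes for all $t\ge s$.

Since the sets increase, $\delta(t)-\int_s^t|\dot u|$ is non-increasing. So $\delta$ is differentiable a.e., and $\delta(t)\le\int_s^t\dot\delta$ because $\delta(s)=0$.

Consider a time $t>s$ at which $\dot\delta$ exists and $(EV)$ holds. If $\delta(t)=0$, then $t$ minimizes $\delta$ and $\dot\delta(t)=0$. Otherwise let $y$ be the projection of $u(t)$ onto $D_t$. We have $\delta(t')\le|u(t')-y|$ for $t'\ge t$, with equality at $t'=t$. Consequently

$$\delta(t)\dot\delta(t)\le\langle\dot u(t),u(t)-y\rangle\le f(y,r(t))-f(u(t),r(t))<0,$$

where the last inequality holds because $y\in D_t$ and $u(t)\in B\setminus D_t$. Hence $\dot\delta\le0$ a.e., and $\delta\equiv0$. $\square$
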